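\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cM}{\mathcal{M}}

\title{Growth Exponents of Quality Competition\\ Among Internet Service Providers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Internet service providers (ISPs) sell the same infrastructure in many markets, so an investment provoked in one market changes the competition in others. In the quality-competition game of Scherrer, Tabaeiaghdaei, and Perrig, quality bought at fixed cost grows like the square root of demand on an isolated path, and linearly in an isolated market with two disjoint paths. Which growth rates can a whole network produce?

We answer this question for arbitrary networks of markets with overlapping paths, assuming that attributes are unbounded and that each ISP has at least one attribute without per-traffic cost. If all demands are scaled by a large factor~$t$ and the fixed costs are generic, then the valuation of every market in every equilibrium has one of the orders $t^{1/2},t^{3/4},t^{7/8},\dots$, or~$t$. All of these orders occur. Networks of identical ISPs, in contrast, realize every rational exponent in $[1/2,1]$. The exponent that a topology guarantees for the total valuation is exactly $1-2^{-h}$, where $h$ counts the rounds of a simple peeling procedure. Deciding whether some parameters let a topology reach a given exponent is NP-hard. Finally, one sufficiently cheap new ISP and one new path per market reduce every market of any network to square-root growth.
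\end{abstract}

\section{Introduction}
\label{sec:intro}

A transit ISP carries traffic for many origin-destination pairs. Each pair is a market with its own competing paths, but an upgrade of the ISP improves its offer in all of these markets at once. The other ISPs in these markets may answer with upgrades of their own, which are felt in yet other markets. As traffic grows, the quality offered to one pair can therefore be set by competition that takes place far away.

Scherrer, Tabaeiaghdaei, and Perrig~\cite{stp} capture this situation in a game. They solve the game for special classes of markets with disjoint paths, and study general networks by simulation. For attributes without per-traffic cost, their formulas contain two growth laws. The valuation of a single path grows like the square root of demand, and the valuations of two disjoint competing paths grow linearly \cite[Theorems~8 and~10]{stp}. The gap between these laws is the reason why, in their analysis, competition raises quality once demand is large enough \cite[Theorem~12]{stp}.

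These formulas raise three questions. Are $1/2$ and $1$ the only growth exponents? Can the exponent be read off the topology? And does large demand protect a network from being harmed by additional paths? To our knowledge, these questions have not been studied (cf.~\S\ref{sec:related}).

We answer them for any number of markets, any overlap of paths, and any number of attributes. We assume that attributes are unbounded and have positive fixed costs, and that every ISP has a positive base margin and at least one attribute without per-traffic cost. Our equilibria are the solutions of the first-order conditions. They include all Nash equilibria, and they are exactly the Nash equilibria if no attribute has a per-traffic cost. With all demands scaled by $t\to\infty$, we obtain the following results.

\begin{itemize}
\item \textbf{A ladder of exponents:} For generic fixed costs, the valuation of every market in every equilibrium has order $t^{1-2^{-k}}$, where $k=\infty$ or $k$ is a positive integer bounded by the number of markets. Every such value of~$k$ occurs (\S\ref{sec:generic}).

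\item \textbf{No ladder for identical ISPs:} Networks of identical ISPs realize every rational exponent in $[1/2,1]$. No network has any other exponent for the best or worst equilibrium valuation of a market (\S\ref{sec:identical}).

\item \textbf{The role of topology:} We determine exactly which exponent a topology guarantees for the total valuation, and which topologies allow linear growth for some costs. Deciding whether a given exponent can be reached is NP-hard (\S\ref{sec:topology}).

\item \textbf{Harm at all large demands:} One additional path per market, through a sufficiently cheap new ISP, reduces every market to order $t^{1/2}$. If the original topology guarantees linear growth, this change also raises the aggregate profit of the original ISPs by an amount of order~$t$ (\S\ref{sec:effects}).
\end{itemize}

\section{Model and First Insights}
\label{sec:model}

We use the model of~\cite{stp}, with a common scale factor~$t$ on all demand limits.

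\paragraph{Network and markets}
There is a finite set $N$ of ISPs and a finite non-empty set $\cM$ of markets. Market~$M$ has a finite non-empty set $R_M$ of paths, each of which is a non-empty set of ISPs. Paths of different markets are distinct objects, even if they contain the same ISPs. We write $n\in M$ if $n$ lies on a path of~$M$, and assume that every ISP belongs to some market. These data form the \emph{topology}.

\paragraph{Attributes and valuations}
ISP $n$ chooses a value $a_i\ge0$ for each attribute $i$ in a finite set~$I_n$. Path~$r$ has valuation
\[
v_r=\alpha_{r0}+\sum_{n\in r}\sum_{i\in I_n}\alpha_{ri}a_i,
\qquad \alpha_{r0}\ge0,\quad \alpha_{ri}>0 .
\]
The valuation of market $M$ is $V_M=\sum_{r\in R_M}v_r$, and the total valuation is $V=\sum_M V_M$. We also use
\[
S_M=1+V_M,\qquad
u_{Mn}=1+\sum_{r\in R_M:\,n\notin r}v_r,\qquad
x_n=1+\sum_{i\in I_n}a_i .
\]

\paragraph{Demand and profit}
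Market $M$ has demand limit $t\,d_M$ with $d_M>0$, and path $r\in R_M$ attracts the share $v_r/S_M$ of it. The traffic, margin, and profit of ISP~$n$ are
\[
D_n=t\sum_{M\ni n}d_M\frac{S_M-u_{Mn}}{S_M},\qquad
\mu_n=\rho_n-\sum_{i\in I_n}\phi_ia_i,\qquad
\pi_n=\mu_nD_n-\sum_{i\in I_n}\gamma_ia_i .
\]
Here $\phi_i\ge0$ is the per-traffic cost of attribute~$i$ and $\gamma_i$ is its fixed cost. We have absorbed the constant $\phi_{n0}$ of~\cite{stp} into $\rho_n$, and dropped the constant $\gamma_{n0}$, which affects no decision.

\paragraph{Standing assumptions}
We call $i$ a \emph{fixed-cost attribute} if $\phi_i=0$. Internal bandwidth is such an attribute in the case study of~\cite{stp}. Throughout the paper, all $\rho_n$ and all $\gamma_i$ are positive, and every ISP has at least one fixed-cost attribute.

\paragraph{Equilibrium}
For $i\in I_n$, let $\alpha_{Mi}=\sum_{r\in R_M:\,n\in r}\alpha_{ri}$. The marginal profit of attribute $i$ is
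\begin{equation}
g_i=\frac{\partial\pi_n}{\partial a_i}
=\mu_n\sum_{M\ni n}d_M\alpha_{Mi}\,e_{Mn}-\phi_iD_n-\gamma_i,
\qquad\text{where}\quad e_{Mn}=\frac{t\,u_{Mn}}{S_M^2}.
\label{eq:g}
\end{equation}

\begin{definition}
An attribute choice is an \textbf{equilibrium} if $g_i\le0$ for all $i$, with equality whenever $a_i>0$.
\end{definition}

Every Nash equilibrium satisfies these conditions, so our statements about all equilibria apply to all Nash equilibria. If all $\phi_i$ vanish, then $\pi_n$ is concave in the attributes of~$n$, and the two notions coincide. If some $\phi_i$ is positive, we do not claim that Nash equilibria exist.

\paragraph{Bypassing}
The topology enters our results through the following relation.

\begin{definition}
Let $n,n'\in M$. ISP $n'$ \textbf{bypasses} $n$ in $M$ if some path of $M$ contains $n'$ but not~$n$. An ISP of $M$ is \textbf{harmless} in $M$ if it bypasses no ISP in~$M$. The \textbf{bypass graph} on $N$ has an arc $n'\to n$ whenever $n'$ bypasses $n$ in some market.
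\end{definition}

An upgrade by a harmless ISP takes no traffic from any ISP of the market, because it only improves paths that contain all of them.

\begin{lemma}
\label{lem:basic}
\textbf{Equilibrium Bounds.}
An equilibrium exists for every $t>0$. Moreover, there is a constant $\kappa\ge1$, independent of $t$ and of the vector $\gamma$ of fixed costs, such that every equilibrium has the following properties.
\begin{enumerate}
\item[(a)] $a_i\le\kappa t/\gamma_i$ for all $i$, and $a_i\le\kappa$ if $\phi_i>0$.
\item[(b)] $e_{Mn}\le\kappa\gamma_i$ for all $n\in M$ and all fixed-cost attributes $i\in I_n$.
\item[(c)] Every positive fixed-cost attribute $i\in I_n$ has a \textbf{supporting market}, that is, a market $M\ni n$ with $e_{Mn}\ge\gamma_i/\kappa$.
\item[(d)] If an ISP is harmless in $M$ and has a fixed-cost attribute $i'$ with $\kappa^2\gamma_{i'}<\gamma_i$, then $M$ does not support~$i$.
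\end{enumerate}
\end{lemma}

Appendix~\ref{app:basic} contains the proof.

\paragraph{Orders of magnitude}
Unless stated otherwise, $f\lesssim f'$ means that $f\le Cf'$ in all equilibria at all sufficiently large~$t$, where $C$ depends on neither $t$ nor the equilibrium. We write $f\asymp f'$ if both $f\lesssim f'$ and $f'\lesssim f$. Because all weights $\alpha_{ri}$ are positive,
\begin{equation}
S_M\asymp\max_{n\in M}x_n,\qquad
u_{Mn}\asymp\max\big(\{1\}\cup\{x_{n'}: n'\text{ bypasses }n\text{ in }M\}\big).
\label{eq:orders}
\end{equation}
These two estimates hold for all attribute choices, with constants that depend only on the valuation functions. Parts (b) and (c) of Lemma~\ref{lem:basic} now give
\begin{align}
&S_M^2\gtrsim t,\qquad\text{and}\qquad S_M^2\gtrsim t\,x_n\quad\text{if $n\in M$ is not harmless in $M$,}
\label{eq:push}\\
&x_n^2\lesssim S_M^2\lesssim t\,u_{Mn}\quad\text{if $M$ supports an attribute of $n$.}
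\label{eq:pull}
\end{align}
An ISP without a positive fixed-cost attribute has $x_n\lesssim1$ by part~(a). Parts (a) and~(b) also imply
\begin{equation}
t^{1/2}\lesssim V_M\asymp S_M\lesssim t,
\qquad\text{and}\qquad
D_n\lesssim1\quad\text{if $\phi_ia_i>0$ for some $i\in I_n$,}
\label{eq:range}
\end{equation}
where the last bound comes from $g_i=0$.

\paragraph{A line of detours}
Put $\tau_k=t^{1-2^{-k}}$ for $k\ge0$ and $\tau_\infty=t$, so that $\tau_0=1$ and $\tau_k^2=t\,\tau_{k-1}$. Consider ISPs $1,\dots,m$ and markets $M_1,\dots,M_m$. Market $M_1$ has the single path~$\{1\}$. For $k\ge2$, market $M_k$ has a direct path $\{k-1\}$ and a detour $\{k-1,k\}$.

Only ISP $k-1$ bypasses ISP~$k$, so \eqref{eq:pull} gives $x_k\lesssim\tau_k$ by induction. Conversely, $x_1\gtrsim\tau_1$ by~\eqref{eq:push}. If $x_{k-1}\asymp\tau_{k-1}$, then \eqref{eq:push} gives $S_{M_k}\gtrsim\tau_k$, and only ISP $k$ can supply this much. Hence, for all parameters,
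\begin{equation}
V_{M_k}\asymp x_k\asymp\tau_k\qquad(k=1,\dots,m).
\label{eq:line}
\end{equation}
In words, each ISP must outshine a direct path whose quality was paid for by the preceding market. Doing so takes the geometric mean of that quality and the demand.

\section{Theoretical Analysis}
\label{sec:theory}

The line of detours shows that networks have growth rates other than $t^{1/2}$ and~$t$. We first classify the possible rates, then relate them to the topology, and finally consider additional paths.

\subsection{Generic Costs}
\label{sec:generic}

For almost all costs, the line of detours already exhibits every sublinear rate that any network can produce.

\begin{theorem}
\label{thm:ladder}
\textbf{Ladder of Growth Exponents.}
Fix a topology and all parameters except $\gamma$ and~$t$. There is a non-zero polynomial $Z$ such that for every $\gamma$ with $Z(\gamma)\ne0$, there are constants $C$ and $t_0$ for which every equilibrium at every $t\ge t_0$ has the following properties.
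\begin{enumerate}
\item[(i)] Every market $M$ has a \textbf{level} $k\in\{1,\dots,|\cM|,\infty\}$ with $\tau_k/C\le V_M\le C\tau_k$. If some market has a finite level $k\ge2$, then another market has level $k-1$.
\item[(ii)] Every fixed-cost attribute is zero or lies in $[\tau_k/C,\,C\tau_k]$ for some $k\in\{0,\dots,|\cM|,\infty\}$.
\end{enumerate}
\end{theorem}

We prove the theorem in Appendix~\ref{app:ladder}. The levels may depend on the equilibrium. By~\eqref{eq:line}, the bound $|\cM|$ on the finite levels is tight. A market at level $k$ leaves the demand $t\,d_M/S_M\asymp t^{2^{-k}}$ unserved, so each step up the ladder takes the square root of the unserved demand.

The intuition is that the equilibrium conditions can tie two different scales together in only one way, namely by $S_M^2\asymp t\,u_{Mn}$. Starting from the constant scale, this relation generates the ladder. A group of attributes that is tied neither to the ladder nor to the scale~$t$ can be rescaled without changing the leading-order equations. These equations then have more constraints than effective unknowns, and generic costs do not satisfy them.

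By \eqref{eq:orders} and~\eqref{eq:push}, a market without a harmless ISP has $V_M\asymp t$ for all costs. This covers every market with two or more paths that are pairwise disjoint. Sublinear growth is thus confined to markets in which one path contains all the others.

\subsection{Identical ISPs}
\label{sec:identical}

Identical ISPs are a standard simplification in competition models. For growth rates, this simplification changes the answer.

\begin{theorem}
\label{thm:rational}
\textbf{Rational Exponents without Genericity.}
\begin{enumerate}
\item[(i)] For every rational $\theta\in[1/2,1]$, there is a network with a market $M$ such that $V_M\asymp t^\theta$ in all Nash equilibria. Every ISP in this network has one attribute, and $\rho_n=\gamma_i=\alpha_{ri}=1$ and $\phi_i=\alpha_{r0}=0$ throughout. Every market has at most three ISPs.
\item[(ii)] In every network and for all parameters, the largest and the smallest equilibrium value of any $V_M$ each have order $t^\theta$ for some rational $\theta\in[1/2,1]$.
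\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:rational}, places each ISP of a chain in two markets whose incentives balance only when its attribute is close to a multiple of the geometric mean of its two neighbors. The exponents along the chain then form an arithmetic progression from $0$ to~$1$. By Theorem~\ref{thm:ladder}, almost every perturbation of the fixed costs returns all exponents to the ladder.

\subsection{The Role of Topology}
\label{sec:topology}

We now ask how slowly and how quickly the total valuation can grow on a given topology. The results in this section need no genericity.

\subsubsection{Guaranteed Growth}

The slowest growth is determined by the following procedure.

\begin{definition}
In round $j=1,2,\dots$ of the \textbf{peeling procedure}, let $N_j$ be the set of remaining ISPs that are harmless in every remaining market to which they belong. Remove these ISPs, together with the set $\cM_j$ of remaining markets that contain at least one of them. The \textbf{depth} $h$ is the number of rounds until no market remains, or $\infty$ if this never happens.
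\end{definition}

Once a round removes no market, no later round does. Hence $h\in\{1,\dots,|\cM|,\infty\}$, and $h$ is computable in polynomial time.

\begin{theorem}
\label{thm:depth}
\textbf{Guaranteed Exponent.}
On a topology of depth $h$, we have $V\gtrsim\tau_h$ for all parameters. Conversely, for every choice of the other parameters, there is a non-empty open set of fixed costs $\gamma$ for which $V\asymp\tau_h$.
\end{theorem}

Appendix~\ref{app:depth} gives the proof. A single path has depth~$1$, and a market with two disjoint paths has depth~$\infty$. The two growth laws in~\cite{stp} are thus the extreme cases of the theorem. The slowest growth is attained when the ISPs that are peeled early are cheap, so that the other ISPs free-ride on them wherever they can.

\subsubsection{Attainable Growth}

Linear growth can be possible even where it is not guaranteed.

\begin{theorem}
\label{thm:cycle}
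\textbf{Attainability of Linear Growth.}
\begin{enumerate}
\item[(i)] Suppose that the bypass graph is acyclic, and let $L(n)$ be the largest number of vertices on a directed path that ends in~$n$. Then $x_n\lesssim\tau_{L(n)}$ for all parameters. In particular, $V=o(t)$.
\item[(ii)] Suppose that the bypass graph has a directed cycle. For every choice of the other parameters, there is a non-empty open set of fixed costs $\gamma$ and a constant $c>0$ such that at every sufficiently large~$t$, some equilibrium has $V\ge ct$.
\end{enumerate}
\end{theorem}

We prove this in Appendix~\ref{app:cycle}. The arcs of the cycle may come from different markets. Linear growth therefore does not require any market in which two ISPs bypass each other.

One might expect the fastest growth on an acyclic topology to be given by a longest path. The next result rules out any efficiently computable criterion, unless $\mathrm{P}=\mathrm{NP}$.

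\begin{theorem}
\label{thm:hard}
\textbf{Hardness of Attainable Exponents.}
Given a topology with an acyclic bypass graph and an integer~$k$, it is NP-hard to decide whether some parameters admit a sequence of equilibria with $t\to\infty$ along which $V\gtrsim\tau_k$. This remains true if every ISP has one attribute and only $\gamma$ is free.
\end{theorem}

The reduction is in Appendix~\ref{app:hard}. An ISP on a line of detours stops investing if it shares the detour with an ISP that has been driven to a higher level elsewhere. The costs decide which ISPs are driven up, and this choice can encode a truth assignment.

\subsection{Competition Effects}
\label{sec:effects}

The growth of quality also measures what competition costs the ISPs. Let $\Delta_n$ be the amount by which $\pi_n$ falls short of the ceiling $\rho_nt\sum_{M\ni n}d_M$. By the definitions,
\[
\Delta_n=\rho_n\sum_{M\ni n}d_Me_{Mn}S_M+\sum_{i\in I_n}(\gamma_i+\phi_iD_n)\,a_i .
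\]
Lemma~\ref{lem:basic}, \eqref{eq:orders}, and \eqref{eq:range} therefore give
\begin{equation}
x_n-1\lesssim\Delta_n\lesssim\max_{M\ni n}S_M,
\qquad\text{and hence}\qquad
\sum_{n\in N}\Delta_n\asymp V.
\label{eq:profit}
\end{equation}
Among networks with the same ceilings, a smaller exponent of $V$ thus means a larger aggregate profit at large demand. Additional paths can bring about such a change.

\begin{theorem}
\label{thm:collapse}
\textbf{Quality Collapse under Additional Paths.}
Extend any network by one new ISP and, in every market, by one path that contains the new ISP and all ISPs of that market. If some fixed-cost attribute of the new ISP is sufficiently cheap, then $V_M\asymp t^{1/2}$ for every market and $\Delta_n\lesssim t^{1/2}$ for every ISP. If the original topology has depth~$\infty$, the extension thus divides the total valuation by a factor of order $t^{1/2}$ and raises the aggregate profit of the original ISPs by an amount of order~$t$.
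\end{theorem}

The proof is in Appendix~\ref{app:collapse}. The simplest example is a market with the two paths $\{n\}$ and $\{n'\}$, to which a path from $n$ through the new ISP to $n'$ is added. The new ISP supplies quality so cheaply that neither rival invests. Without their investments, it has only the incentive of a monopolist.

Scherrer et al.\ show that competition can lower quality for parameters chosen as a function of the demand \cite[Theorem~13]{stp}. In Theorem~\ref{thm:collapse}, the parameters are fixed, and the loss increases without bound as demand grows.

\section{Related Work}
\label{sec:related}

\paragraph{ISP competition}
The closest work is~\cite{stp}, to which the model and the closed forms behind the exponents $1/2$ and~$1$ are due. Its equilibrium formulas concern disjoint paths that either are identical or number at most two. We give up closed forms and determine orders of magnitude, which lets us treat arbitrary topologies. That an additional route can hurt all users is familiar from Braess's paradox~\cite{braess}. There the cause is congestion, whereas in Theorem~\ref{thm:collapse} it is lost investment.

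\paragraph{Quality and market size}
Shaked and Sutton~\cite{shaked} and Sutton~\cite{sutton} explain how spending on quality escalates with market size when quality is produced with fixed costs. Berry and Waldfogel~\cite{berry} contrast fixed-cost and variable-cost quality empirically. The mechanism behind our linear regime belongs to this literature. Our addition is the set of rates that arises when competing offers share suppliers across markets.

\paragraph{Contests}
Each market in the model is a lottery contest~\cite{tullock} between groups, with the free-riding analyzed by Baik~\cite{baik}. Send~\cite{send} studies a contest between overlapping groups. Xu, Zenou, and Zhou~\cite{xu} study equilibria and comparative statics in networks of contests, and Dziubi\'nski, Goyal, and Zhou~\cite{dziubinski} solve a two-player contest with spillovers between battlefields. If all winning probabilities are homogeneous of degree zero and costs are linear, efforts simply scale with the prizes. The fractional exponents in this paper come from the outside option, which breaks this homogeneity.

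\paragraph{Techniques}
Passing to leading-order equations and excluding their degenerate solutions for generic coefficients is a classical idea, known from Bernstein's work on polynomial systems~\cite{bernstein}. In Theorem~\ref{thm:ladder}, only the fixed costs need to be generic. Iterated square roots also produce the exponents $2^{-k}$ in Sturm's error bounds for linear matrix inequalities~\cite{sturm}, and they appear along best-response sequences in lottery contests~\cite{ghosh}. Here they appear across markets within a single equilibrium.

\section{Conclusion}

Under our standing assumptions and for generic fixed costs, the quality of a market grows with exponent $1/2,3/4,7/8,\dots$, or~$1$, however the markets are intertwined. Exact ties between ISPs replace this ladder by all rationals in $[1/2,1]$, so growth predictions from homogeneous models can be fragile. The guaranteed exponent of the total valuation depends only on who bypasses whom in which market, and adding paths can lower it.

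These results are asymptotic, and their constants depend on the network. They rely on affine valuations and linear attribute costs. The non-affine variants simulated in~\cite{stp} remain open, as do networks in which some ISP has no fixed-cost attribute.

\appendix

\section{Proof of Lemma~\ref{lem:basic}}
\label{app:basic}

\subsection{Bounds}

Let $\bar d=\sum_Md_M$, and let $i\in I_n$ have $a_i>0$. Since $\alpha_{Mi}a_i\le S_M-u_{Mn}$ and $e_{Mn}\le t/S_M$, the sum in~\eqref{eq:g} is at most $D_n/a_i$. If also $g_i\ge0$, then $\mu_n>0$ and $(\mu_n-\phi_ia_i)D_n\ge\gamma_ia_i$. As $D_n\le t\bar d$, every attribute choice satisfies
\begin{equation}
a_i>0\ \text{ and }\ g_i\ge0
\quad\Longrightarrow\quad
\phi_ia_i<\mu_n\le\rho_n\ \text{ and }\ a_i\le\rho_nt\bar d/\gamma_i .
\label{eq:cap}
\end{equation}
This proves~(a).

In an equilibrium, \eqref{eq:cap} applies to every positive attribute. At most $|I_n|-1$ attributes of $n$ have $\phi_i>0$, so $\rho_n=\mu_n+\sum_{i\in I_n}\phi_ia_i\le|I_n|\,\mu_n$. Thus $\mu_n\in[\rho_n/|I_n|,\rho_n]$. For a fixed-cost attribute, the equilibrium condition reads
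\[
\mu_n\sum_{M\ni n}d_M\alpha_{Mi}e_{Mn}\le\gamma_i,
\qquad\text{with equality if }a_i>0.
\]
Keeping one term of the sum gives~(b). In the case of equality, the largest term gives~(c). The constants involve neither $t$ nor~$\gamma$.

For (d), let $n'$ be harmless in $M$ and own~$i'$. Every path of $M$ that avoids $n$ also avoids~$n'$. Hence $u_{Mn}\le u_{Mn'}$, and $e_{Mn}\le e_{Mn'}\le\kappa\gamma_{i'}<\gamma_i/\kappa$.

\subsection{Existence}
\label{app:existence}

Consider the box in which each $a_i$, $i\in I_n$, ranges from $0$ to $2\rho_nt\bar d/\gamma_i$. By Brouwer's theorem, the map that sends $a$ to the projection of $a+g(a)$ onto the box has a fixed point. By~\eqref{eq:cap}, $g_i<0$ whenever $a_i$ is at its upper bound, so no upper bound is attained at the fixed point. The fixed point is therefore an equilibrium.

For use in Appendix~\ref{app:cycle}, suppose that some fixed-cost attributes receive positive lower bounds that are smaller than their upper bounds. The same argument yields a point with $g_i\le0$ for all~$i$, and $g_i=0$ for every attribute above its lower bound. The proofs of (a) and~(b) apply to this point. The proof of~(c) applies to every fixed-cost attribute above its lower bound. \qed

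\section{Proof of Theorem~\ref{thm:ladder}}
\label{app:ladder}

\subsection{Reduction to sequences}

We construct $Z$ such that, if $Z(\gamma)\neq0$, every sequence of equilibria with $t\to\infty$ has a subsequence that satisfies (i) and~(ii) with some constant~$C$. This suffices. If the theorem failed for such a~$\gamma$, we could choose for every $j$ an equilibrium at some $t\ge j$ that violates the claim with $C=j$, and no subsequence would work.

We therefore fix $\gamma$ and a sequence of equilibria with $t\to\infty$. In this appendix, limits and order notation refer to the sequence, and we pass to subsequences freely.

\subsection{Classes and scales}

We may assume that the set of positive attributes is constant and that every $a_i$ has a limit in $[0,\infty]$. Let $A$ consist of the positive fixed-cost attributes and of those attributes with $\phi_i>0$ whose limit is positive. The latter satisfy $a_i\asymp1$ by Lemma~\ref{lem:basic}(a). All attributes outside $A$ tend to zero. Introduce two further indices $0$ and~$\infty$, and set
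\[
y_0=1/t,\qquad y_\infty=1,\qquad y_i=a_i/t\quad(i\in A).
\]
All $y_i$ and all $e_{Mn}$ are bounded by Lemma~\ref{lem:basic}. We may assume that all $e_{Mn}$ converge and that all ratios $y_i/y_j$ converge in $[0,\infty]$. The relation $y_i\asymp y_j$ then partitions the indices into totally ordered \emph{classes}. Let $[i]$ denote the class of~$i$. The largest class is $[\infty]$, and the members of all other classes tend to zero.

Up to an error $o(y_0)$, both $S_M/t$ and $u_{Mn}/t$ are linear forms in $y_0$ and $(y_i)_{i\in A}$. Their coefficients are constant and non-negative, and the coefficient of $y_0$ is positive. The class of such a form is the largest class that appears in it. Let $S_M^*$ and $u_{Mn}^*$ be the linear forms obtained by keeping only the terms of that class. Then
\[
S_M/t\sim S_M^*(y),\qquad u_{Mn}/t\sim u_{Mn}^*(y),\qquad
e_{Mn}=\frac{u_{Mn}/t}{(S_M/t)^2}.
\]

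Call $(M,n)$ a \emph{link} if $e_{Mn}$ has a positive limit. For each link, draw an arc from the class of $u_{Mn}/t$ to the class of $S_M/t$, and ignore multiplicities. The order of the tail is the square of the order of the head. Consequently, the tail of an arc determines its head and vice versa. If one end is $[\infty]$, so is the other. Every other arc leads to a strictly larger class. The components of this graph are thus the single class $[\infty]$ and a number of directed paths, possibly with only one vertex. No tail is smaller than~$[0]$, so $[0]$ is the first class of its path.

In the first class of each path, choose an index $i^*$ as the \emph{root}, with $i^*=0$ on the path of~$[0]$. Give the class that lies $k$ arcs after $[i^*]$ the scale $y_{i^*}^{2^{-k}}$, and give $[\infty]$ the scale~$1$. Every $y_i$ has the same order as the scale of its class. We may therefore assume that the ratio of $y_i$ to this scale converges to some $\xi_i\in(0,\infty)$. By construction,
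\begin{equation}
\xi_{i^*}=1\quad\text{for every root }i^*.
\label{eq:root}
\end{equation}

\subsection{Limit equations}

For $i\in A\cap I_n$, we take the limit of the equation $g_i=0$ term by term.

For a link $(M,n)$, the scale of $u_{Mn}/t$ is exactly the square of the scale of $S_M/t$. Hence
\[
e_{Mn}\to
\begin{cases}
u_{Mn}^*(\xi)/S_M^*(\xi)^2&\text{if $(M,n)$ is a link,}\\
0&\text{otherwise.}
\end{cases}
\]
Every attribute $j\in A$ with $\phi_j>0$ lies in~$[0]$, so that $a_j\to\xi_j$. Therefore
\[
\mu_n\to\rho_n-\sum_{j\in A\cap I_n}\phi_j\xi_j .
\]
It remains to treat $D_n$ when $\phi_i>0$. In that case, $D_n=\sum_{M\ni n}d_M\,(S_M-u_{Mn})\,(t/S_M)$ is bounded by~\eqref{eq:range}. In each term, $S_M-u_{Mn}\ge\alpha_{Mi}a_i\gtrsim1$ and $t/S_M\gtrsim1$, so both factors have order~$1$. It follows that $S_M/t$ has class $[\infty]$ and tends to $S_M^*(\xi)$. It also follows that $S_M-u_{Mn}$ contains no attribute of a class above~$[0]$. Its limit is its constant term plus its terms of class~$[0]$, evaluated at~$\xi$.

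Altogether, we obtain
\begin{equation}
\gamma_i=\Phi_i\big((\xi_j)_{j\in A}\big)\qquad(i\in A),
\label{eq:limit}
\end{equation}
where the $\Phi_i$ are rational functions whose denominators are positive at all positive arguments. They are determined by the fixed parameters and by three pieces of combinatorial data: the set~$A$, the ordered partition into classes, and the set of links. Only finitely many systems $\Phi$ can arise, over all choices of $\gamma$ and of the sequence.

\subsection{Generic costs}

Take one of these systems and an index $i^*\in A$. After the substitution $\xi_{i^*}=1$, the $\Phi_i$ are $|A|$ rational functions of $|A|-1$ variables. They are thus algebraically dependent: some non-zero polynomial in $(\gamma_i)_{i\in A}$ vanishes on all their values. Let $Z$ be the product of these finitely many polynomials.

If $Z(\gamma)\ne0$, then \eqref{eq:root} and \eqref{eq:limit} show that no root belongs to~$A$. The only path of classes is then the one that starts at~$[0]$. The class $k$ arcs after $[0]$ has scale $t^{-2^{-k}}$, so its attributes have order~$\tau_k$. The attributes in $[\infty]$ have order~$\tau_\infty$.

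Every class on the path other than $[0]$ is the head of an arc, and is therefore the class of some $S_M/t$. Hence the path has at most $|\cM|$ arcs, and every level from $1$ up to its number of arcs is taken by a market. By~\eqref{eq:range}, no market has class~$[0]$, and $V_M\asymp S_M$. This proves (i) and~(ii) along the subsequence. \qed

\section{Proof of Theorem~\ref{thm:rational}}
\label{app:rational}

\subsection{Construction}

The case $\theta=1/2$ is covered by~\eqref{eq:line}. For the other cases, fix $q\ge2$ and take ISPs $0,1,\dots,q$ and~$w$, with the parameters stated in the theorem. We identify each ISP with its only attribute. The markets are as follows.
\begin{itemize}
\item Market $M_*$ has the paths $\{q\}$ and $\{w\}$, and $d_{M_*}=1/4$.
\item For $1\le j\le q-1$ and $p\in\{j-1,j+1\}$, market $M_{pj}$ has the paths $\{p\}$, $\{p,j\}$, and $\{p,j,b\}$, and $d_{M_{pj}}=1$. Here $b=b_{pj}$ is a further ISP that belongs to no other market.
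\end{itemize}
We show that $x_j\asymp t^{j/q}$ for $0\le j\le q$. Put $z_j=(a_j-1)/2\ge-1/2$. In market $M=M_{pj}$, we have $S_M=1+3a_p+2a_j+a_b$ and
\[
u_{Mp}=1,\qquad u_{Mj}=x_p,\qquad
u_{Mb}=U_{pj}:=1+2a_p+a_j=2(x_p+z_j).
\]
The equilibrium condition of $b$ is
\begin{equation}
t/S_M^2\le1/U_{pj}.
\label{eq:helper}
\end{equation}
If $a_b=0$, then $S_M\le2U_{pj}$, and \eqref{eq:helper} forces $U_{pj}\ge t/4$. Thus \eqref{eq:helper} is an equality whenever $U_{pj}<t/4$. The marginal revenues that $j$ and $p$ obtain from $M$ are, respectively,
\begin{equation}
\frac{2t\,x_p}{S_M^2}\le\frac{x_p}{x_p+z_j}
\qquad\text{and}\qquad
\frac{3t}{S_M^2}\le\frac{3}{1+2a_p}.
\label{eq:gadget}
\end{equation}
The first bound is an equality whenever \eqref{eq:helper} is.

\subsection{The ends of the chain}

ISP $0$ belongs only to $M_{01}$, so \eqref{eq:gadget} gives $a_0\le1$.

ISP $q$ belongs to $M_{q,q-1}$ and~$M_*$. If $a_q>0$, its marginal revenue from $M_*$ is $(t/4)\,x_w/(x_w+a_q)^2\le t/(16a_q)$. Together with~\eqref{eq:gadget}, this gives
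\[
a_q\le t/16+3/2 .
\]
For a lower bound, write $S=S_{M_*}=x_q+x_w-1$. The conditions of $q$ and $w$ imply $t\,x_w\le4S^2$ and $t\,x_q\le4S^2$. Adding them yields $S\ge t/8$. If $a_w=0$, then $x_q=S$. Otherwise, the condition of $w$ is tight, and $x_q=4S^2/t\ge t/16$. Hence $x_0\asymp1$ and $x_q\asymp t$. Market $M_*$ realizes $\theta=1$.

\subsection{Upper bound}

Let $1\le j\le q-1$, and abbreviate $P=x_{j-1}$, $Q=x_{j+1}$, and $z=z_j$. We use the identity
\begin{equation}
1-\frac{P}{P+z}-\frac{Q}{Q+z}=\frac{z^2-PQ}{(P+z)(Q+z)}.
\label{eq:identity}
\end{equation}
Suppose that $z\ge3$. Then $a_j>0$, so the total marginal revenue of $j$ equals~$1$. ISP $j$ plays the role of $p$ in at most two markets, which together contribute at most $6/(3+4z)\le3/(2z)$. By \eqref{eq:gadget} and~\eqref{eq:identity}, and because $P+Q\le2PQ$,
\[
z^2-PQ\le\frac{3}{2z}\big(PQ+z(P+Q)+z^2\big)\le\frac{PQ}{2}+3PQ+\frac{z^2}{2}.
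\]
Hence $z\le3\sqrt{PQ}$. This bound is trivial for $z<3$. In all cases, therefore,
\[
x_j=2z+2\le8\sqrt{x_{j-1}x_{j+1}} .
\]
This inequality says that the sequence $\ln x_j-j(q-j)\ln8$ is convex in~$j$. It lies below the chord between its end points, which gives $x_j\lesssim t^{j/q}$.

\subsection{Lower bound}

The upper bounds imply that every $U_{pj}$ is at most $t/8+o(t)$. For large~$t$, \eqref{eq:helper} is thus an equality in every market~$M_{pj}$. The condition of ISP~$j$ then implies $P/(P+z)+Q/(Q+z)\le1$. By~\eqref{eq:identity}, $z^2\ge PQ\ge1$, and $z\ge-1/2$ forces $z\ge\sqrt{PQ}$. Consequently $x_j\ge\sqrt{x_{j-1}x_{j+1}}$. The sequence $\ln x_j$ is concave, which gives $x_j\gtrsim t^{j/q}$.

Finally, $M=M_{j-1,j}$ satisfies $S_M^2=t\,U_{j-1,j}\asymp t^{1+j/q}$. Every rational $\theta\in(1/2,1)$ has the form $(1+j/q)/2$ with $1\le j\le q-1$. This proves~(i).

\subsection{Rationality}

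For every $t$, the equilibria form a non-empty compact set by Lemma~\ref{lem:basic}. The set of pairs $(t,a)$ such that $a$ is an equilibrium at $t$ is semialgebraic. By the Tarski--Seidenberg theorem, the largest and the smallest equilibrium value of $V_M$ are semialgebraic functions of~$t$. An eventually positive semialgebraic function of one variable is asymptotic to $c\,t^\theta$ with $c>0$ and $\theta$ rational, by its Puiseux expansion at infinity~\cite{bcr}. By~\eqref{eq:range}, $\theta\in[1/2,1]$. This proves~(ii). \qed

\section{Proof of Theorem~\ref{thm:depth}}
\label{app:depth}

\subsection{Lower bound}

Whenever markets remain at the start of round~$j$, let $W_j$ be the largest $S_M$ among them. Let $j\ge2$. By~\eqref{eq:orders}, one of these markets contains an ISP $n$ with $x_n\gtrsim W_j$. This ISP was not removed before round~$j$, since the market would have been removed with it. Hence $n$ fails to be harmless in some market that remained at the start of round $j-1$. By~\eqref{eq:push},
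\[
W_{j-1}^2\gtrsim t\,W_j .
\]
If $h$ is finite, we start from $W_h\gtrsim\tau_1$ and obtain $V\asymp W_1\gtrsim\tau_h$. If $h=\infty$, then some round $j-1$ removes no market. In that case $W_{j-1}=W_j$, and so $V\gtrsim W_j\gtrsim t$.

\subsection{Tightness}

For $h=\infty$, the upper bound is part of~\eqref{eq:range}. Let $h$ be finite, and let $N_{h+1}$ be the set of ISPs left after round~$h$. Choose $\gamma$ such that $\gamma_i>\kappa^2\gamma_{i'}$ whenever the owner of $i$ is in $N_j$, the owner of $i'$ is in $N_{j'}$, and $j>j'$. Since $\kappa$ does not depend on~$\gamma$, these conditions define a non-empty open set.

Suppose that $n\in N_j$ has a positive fixed-cost attribute with supporting market~$M$. Every market in $\cM_{j'}$ contains a harmless ISP from~$N_{j'}$. By Lemma~\ref{lem:basic}(d), $M$ was therefore not removed before round~$j$. Since $n\in M$, it follows that $j\le h$ and $M\in\cM_j$.

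An ISP that bypasses $n$ in $M$ is not harmless in~$M$, and so it was not removed in any of the rounds $1,\dots,j$. Let $X_j$ be the maximum of $1$ and of all $x_n$ with $n\in N_j\cup\dots\cup N_{h+1}$. By \eqref{eq:orders} and~\eqref{eq:pull}, we have shown that
\[
X_{h+1}\lesssim1,\qquad X_j\lesssim\max\big(X_{j+1},\sqrt{t\,X_{j+1}}\big)\quad(j\le h).
\]
By induction, $X_j\lesssim\tau_{h+1-j}$. In particular, $V\asymp X_1\lesssim\tau_h$. \qed

\section{Proof of Theorem~\ref{thm:cycle}}
\label{app:cycle}

\subsection{Acyclic bypass graph}

We use induction on $L(n)$. Every ISP $n'$ that bypasses $n$ has $L(n')\le L(n)-1$. By~\eqref{eq:orders}, $u_{Mn}\lesssim\tau_{L(n)-1}$ for all $M\ni n$, including the case $L(n)=1$. If $n$ has a positive fixed-cost attribute, \eqref{eq:pull} gives $x_n\lesssim\tau_{L(n)}$. Otherwise $x_n\lesssim1$.

\subsection{Cyclic bypass graph}

Let $Y$ be the vertex set of a shortest directed cycle. Such a cycle has no chord, so the only member of $Y$ that bypasses $n\in Y$ is its predecessor $n^-$ on the cycle. Designate one fixed-cost attribute of each ISP in~$Y$. For a small $\varepsilon>0$ to be chosen below, consider all $\gamma$ with $\gamma_i\in(1,2)$ for designated attributes and $\gamma_i>1/\varepsilon$ for all other attributes. This set is open.

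Let $t\ge1/\varepsilon$. Impose the lower bound $\varepsilon t$ on the designated attributes, and take the point provided by Appendix~\ref{app:existence}. For small~$\varepsilon$, these lower bounds are smaller than the upper bounds, as required there. We show that none of them is attained. In the rest of this proof, order notation refers to this point, and all constants are independent of $\varepsilon$, $\gamma$, and~$t$.

By Lemma~\ref{lem:basic}(a), every attribute that is not designated is at most $\kappa\varepsilon t$. Hence there is a constant $C$ such that
\begin{equation}
x_n\le C\varepsilon t\quad\text{if $n\notin Y$, or if the designated attribute of $n$ equals $\varepsilon t$.}
\label{eq:small}
\end{equation}
All $n\in Y$ have $x_n\ge\varepsilon t$. With $X=\max_{n\in Y}x_n$, it follows from~\eqref{eq:orders} that
\begin{equation}
S_M\lesssim X\quad\text{for all }M,
\qquad
u_{Mn}\lesssim x_{n^-}\quad\text{for all }n\in Y\text{ and }M\ni n .
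\label{eq:cyc}
\end{equation}
The ISP that attains $X$ bypasses its successor $n$ in some market~$M$. Lemma~\ref{lem:basic}(b), applied to the designated attribute of~$n$, gives
\[
tX\lesssim t\,u_{Mn}\le2\kappa S_M^2\lesssim X^2 .
\]
Thus $X\ge c_0t$ for a constant $c_0>0$.

Now suppose that some $n\in Y$ has $x_n\ge c_jt$ with $c_j>C\varepsilon$. By~\eqref{eq:small}, its designated attribute exceeds the lower bound and therefore has a supporting market~$M$. By Lemma~\ref{lem:basic}(c) and~\eqref{eq:cyc},
\[
x_n^2\lesssim S_M^2\le\kappa t\,u_{Mn}\lesssim t\,x_{n^-}.
\]
Hence $x_{n^-}\ge c_{j+1}t$, where $c_{j+1}=c'c_j^2$ for a constant $c'>0$.

The numbers $c_0,\dots,c_{|Y|-1}$ do not depend on~$\varepsilon$. Choose $\varepsilon$ such that all of them exceed $C\varepsilon$. Going backwards around the cycle then shows that $x_n>C\varepsilon t$ for every $n\in Y$. By~\eqref{eq:small}, every designated attribute exceeds its lower bound. The point is thus an equilibrium of the original game, and $X\ge c_0t$ implies $V\ge ct$ for some $c>0$ and all large~$t$. \qed

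\section{Proof of Theorem~\ref{thm:hard}}
\label{app:hard}

\subsection{Construction}

We reduce from satisfiability. Let a formula have the non-empty clauses $C_1,\dots,C_s$, and set $k=s+2$. For an ISP $p$ and a set $B$ of other ISPs, let $\langle p\mid B\rangle$ denote a market with the paths $\{p\}$ and $\{p\}\cup B$. In this market, $p$ bypasses the members of~$B$, and these are harmless.

The ISPs are $f_1,\dots,f_s$, $n_1,\dots,n_{s+2}$, and one ISP for each literal. The markets are
\begin{align*}
&\langle f_{j-1}\mid f_j\rangle&&\text{for }1\le j\le s,\\
&\langle f_s\mid \ell,\bar\ell\rangle&&\text{for each pair of complementary literals }\ell,\bar\ell,\\
&\langle n_{j-1}\mid n_j,\ell\rangle&&\text{for }1\le j\le s\text{ and }\ell\in C_j,\\
&\langle n_{j-1}\mid n_j\rangle&&\text{for }j=s+1,\ s+2.
\end{align*}
There are no ISPs $f_0$ and~$n_0$. The symbols $\langle f_0\mid B\rangle$ and $\langle n_0\mid B\rangle$ stand for a market with the single path~$B$.

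The bypass graph is acyclic, with $L(f_j)=L(n_j)=j$ and $L(\ell)=s+1$. For all parameters, Theorem~\ref{thm:cycle}(i) gives
\begin{equation}
x_{f_j}\lesssim\tau_j,\qquad x_{n_j}\lesssim\tau_j,\qquad x_\ell\lesssim\tau_{s+1}.
\label{eq:satupper}
\end{equation}
As in the derivation of~\eqref{eq:line}, the bounds \eqref{eq:push} and \eqref{eq:satupper} imply $x_{f_j}\asymp\tau_j$ by induction. One further step yields
\begin{equation}
\max(x_\ell,x_{\bar\ell})\gtrsim\tau_{s+1}\quad\text{for every literal }\ell.
\label{eq:literal}
\end{equation}

\subsection{From an assignment to fast growth}

Fix a satisfying assignment and arbitrary parameters other than~$\gamma$. Make every attribute of a true literal more than $\kappa^2$ times as expensive as every attribute of the other ISPs. Each market of a true literal $\ell$ contains a harmless ISP that is not a true literal, namely $\bar\ell$ or some~$n_j$. By parts (c) and~(d) of Lemma~\ref{lem:basic}, true literals have no positive fixed-cost attribute, and so $x_\ell\lesssim1$.

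For each $j\le s$, select a market $\langle n_{j-1}\mid n_j,\ell\rangle$ in which $\ell$ is true, and for $j>s$ select $\langle n_{j-1}\mid n_j\rangle$. By induction on $j$ and~\eqref{eq:push}, the $j$th selected market has $S_M\gtrsim\tau_j$. Its ISPs other than $n_j$ contribute only $O(\tau_{j-1})$, so $x_{n_j}\gtrsim\tau_j$. Hence all equilibria have $V\gtrsim\tau_{s+2}$.

\subsection{From fast growth to an assignment}

Suppose that $V\gtrsim\tau_{s+2}$ along a sequence of equilibria with $t\to\infty$. By~\eqref{eq:satupper}, $x_{n_{s+2}}\gtrsim\tau_{s+2}$. We proceed downwards in~$j$.

If $x_{n_j}\gtrsim\tau_j$, then $n_j$ eventually has a positive fixed-cost attribute. Along a subsequence, one and the same market $M$ supports it. By \eqref{eq:pull} and~\eqref{eq:satupper},
\[
\tau_j^2\lesssim S_M^2\lesssim t\,u_{Mn_j}\lesssim\tau_j^2 .
\]
For $j\ge2$, it follows that $u_{Mn_j}\asymp\tau_{j-1}\to\infty$. Thus $n_{j-1}$ bypasses $n_j$ in~$M$, and $x_{n_{j-1}}\gtrsim\tau_{j-1}$, which continues the induction. For $j=1$, the bound $S_M\lesssim\tau_1$ shows that $M$ does not contain~$n_2$.

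For every $j\le s$, the market $M$ therefore has the form $\langle n_{j-1}\mid n_j,\ell_j\rangle$ with $\ell_j\in C_j$, and
\[
x_{\ell_j}\lesssim S_M\lesssim\tau_j=o(\tau_{s+1}).
\]
By~\eqref{eq:literal}, no two of the literals $\ell_1,\dots,\ell_s$ are complementary. Making all of them true satisfies the formula. \qed

\section{Proof of Theorem~\ref{thm:collapse}}
\label{app:collapse}

Let $b$ be the new ISP, and let $\kappa$ be the constant of Lemma~\ref{lem:basic} for the extended network. Assume that $b$ has a fixed-cost attribute $i'$ with $\kappa^2\gamma_{i'}<\gamma_i$ for all attributes $i$ of the original ISPs.

ISP $b$ is harmless in every market. By parts (c) and~(d) of Lemma~\ref{lem:basic}, no original ISP $n$ has a positive fixed-cost attribute, and so $x_n\lesssim1$. By~\eqref{eq:orders}, $u_{Mb}\lesssim1$ for all~$M$, and \eqref{eq:pull} gives $x_b\lesssim t^{1/2}$. Together with \eqref{eq:orders} and~\eqref{eq:range}, this shows $V_M\asymp t^{1/2}$ for all~$M$. The bound $\Delta_n\lesssim t^{1/2}$ follows from~\eqref{eq:profit}.

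If the original topology has depth~$\infty$, then Theorem~\ref{thm:depth}, \eqref{eq:range}, and \eqref{eq:profit} give $V\asymp\sum_n\Delta_n\asymp t$ before the extension. The extension does not change the markets to which an original ISP belongs, and hence does not change its profit ceiling. The last claim follows. \qed

\end{document}
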